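\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\sc Remark}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\eI}{\widetilde I_0}
\newcommand{\el}{\widetilde\ell_0}
\newcommand{\mle}{\widehat\theta_n}
\newcommand{\lin}{\theta_n^{\circ}}
\newcommand{\iter}[1]{\widehat\theta_n^{(#1)}}

\title{Why Are a Few Iterations Sufficient\\ for Semiparametric Estimation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng (2010) gave formulas for a number of Newton--Raphson iterations
that turns an $n^\psi$-consistent initial estimate into a
semiparametric efficient one. We give a short, self-contained proof of
his two main theorems under his assumptions. The main observation is
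that the log-profile likelihood differs from a quadratic function by a
remainder with small \emph{difference quotients}, however close the two
arguments are. This one bound (a) replaces the second order expansions
imported by the earlier proof; (b) removes the optimization of step
sizes in three separate regimes; (c) shows that smaller steps improve
the limiting accuracy from $n^{-r-1/4}$ to $n^{-2r}$, where $n^{-r}$ is
the rate of the nuisance estimate. With these steps, and also for smooth
regularized criteria, $k$ iterations give an efficient estimate as soon
as $2^k\psi>1/2$.
\end{abstract}

\section{Introduction}\label{intro}

Consider a semiparametric model with likelihood $lik_n(\theta,\eta)$,
where $\theta\in\Theta\subset\mathbb R^d$ is to be estimated and
$\eta\in\mathcal H$ is an infinite dimensional nuisance parameter. An
estimate $\widehat\eta(\theta)$ of $\eta$ for each fixed $\theta$ yields
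the generalized profile likelihood of \cite{sw92} and its maximizer,
\[
\widehat S_n(\theta)=\log lik_n(\theta,\widehat\eta(\theta)),\qquad
\mle=\arg\max_{\theta\in\Theta}\widehat S_n(\theta).
\]
When $\widehat\eta(\theta)$ maximizes the likelihood over $\mathcal H$,
the criterion is the log-profile likelihood $\log pl_n(\theta)$. Since
$\mle$ is rarely explicit, it is approximated as follows.

\medskip
{\it The $k$-step Algorithm}
\begin{itemize}
\item[I.] Start from an estimate with $\iter0-\theta_0=O_P(n^{-\psi})$.
\item[II.] At the current point, compute the gradient and Hessian of
$\widehat S_n$, either exactly or by finite differences.
\item[III.] Take a Newton--Raphson step and return to II. Call the
result of the $k$-th pass $\iter k$.
\end{itemize}

Cheng \cite{c10} bounded $\|\iter k-\mle\|$ and deduced a number $k^\ast$
of passes after which this distance is $o_P(n^{-1/2})$. His first main
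theorem \cite[Theorem 2]{c10}, which develops the earlier work
\cite{c07}, treats the profile likelihood. This is the difficult case,
because $\log pl_n$ is not known to be differentiable. His second main
theorem \cite[Theorem 3]{c10} treats smooth regularized criteria. The
purpose of this paper is to prove both more simply.

The proof of the first theorem in \cite{c10} starts from the second order
expansions of $\mle$ and of $\log pl_n$ due to Cheng and Kosorok
\cite{ck08}. These bound the remainder at one point at a time. In a
finite difference, two such bounds are added and then divided by the
step size, so the resulting bound blows up for small steps. The two step
sizes must then be balanced against several error terms, and the balance
differs in three regimes.

We compare the profile likelihood \emph{directly at the two points of the
finite difference}. The error is then proportional to the distance
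between them, and the step size cancels (Lemma~\ref{key}). The expansion
of $\mle$ follows in two lines, so it need not be quoted. The error of a
Newton step has one bound, valid in all three regimes
(Lemma~\ref{step}), and the theorem follows by substitution. Beyond the
assumptions, we use only Taylor's formula, Fatou's lemma, the law of
large numbers and the central limit theorem. The argument also gives
more than the original statements. In particular, neither the barrier
$n^{-r-1/4}$ nor the eight iterations reported in \cite{c10} for
conditionally exponential models is intrinsic to the problem.

Our tools have well known origins. Bracketing a difference of log-profile
likelihoods between two differences along least favorable submodels is
the device of Murphy and van der Vaart \cite{mv99,mv00}, who take one of
the two points to be $\mle$ or $\theta_0$. The same inequality underlies
envelope theorems in optimization, e.g., \cite{ms02}. The second order
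conditions, and the expansion of the submodel score that they give, come
from \cite{ck08}. Locating a maximizer through the Lipschitz constant of
a perturbation is standard, see \cite{bs00}, and so is the analysis of
Newton's method with an approximate Hessian, see \cite{or70} and, for
statistical versions, \cite{jjv85,r88}. What we add is the use of the
bracket at two arbitrary nearby points, with their distance retained as a
factor, and its consequences for the $k$-step estimate. Related
questions under different assumptions are studied in \cite{hmn15}, on
step sizes for numerical derivatives of sample criteria, and in
\cite{as15}, on alternating maximization with a finite dimensional
nuisance parameter.

Section~\ref{prelim} fixes the setting. Section~\ref{secmle} deals with
the profile likelihood and Section~\ref{secreg} with regularized
criteria. We do not revisit the parts of \cite{c10} that verify the
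conditions in particular models or construct initial estimates. The
Appendix contains the submodel conditions and all proofs.

\section{Preliminary}\label{prelim}

The observations are i.i.d.\ with law $P$, corresponding to
$(\theta_0,\eta_0)$, and $\theta_0$ is interior to $\Theta$. We write
$Pf$ for the mean of $f$, $\Pn f$ for its sample mean, and
$\Gn=\sqrt n(\Pn-P)$. Let $\dot\ell_0$ be the ordinary score for $\theta$
at the truth. Subtracting its projection on the nuisance tangent space
leaves the efficient score $\el$. Both scores have mean zero, and
\begin{equation}\label{orth}
P\,\el(\dot\ell_0-\el)'=0 .
\end{equation}
The efficient information $\eI=P\el\el'$ is assumed nonsingular
throughout. As in \cite[Section 2]{c10}, a least favorable submodel
(LFS) is given by a curve $t\mapsto\eta_\ast(t)$ with
$\eta_\ast(\theta_0)=\eta_0$ and
\begin{equation}\label{lfs}
\frac{\partial}{\partial t}\Big|_{t=\theta_0}\log lik(t,\eta_\ast(t))=\el,
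\qquad
P\,\frac{\partial^2}{\partial t^2}\Big|_{t=\theta_0}
\log lik(t,\eta_\ast(t))=-\eI .
\end{equation}
An estimate is efficient if it is within $o_P(n^{-1/2})$ of the point
\[
\lin=\theta_0+\eI^{-1}\Pn\el=\theta_0+O_P(n^{-1/2}).
\]

The coordinate vectors of $\mathbb R^d$ are $v_1,\dots,v_d$. We keep the
notation $int[x]$ and $\widetilde{int}[x]$ of \cite{c10} for the least
nonnegative integer that is $\geq x$ and $>x$, respectively. The relation
$a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive
constants. For a possibly random $R_n\geq0$, the symbol $O_P(R_n)$ stands
for $R_n$ times a sequence bounded in probability. The index $k$ is fixed
as $n\to\infty$, and all statements are understood on events whose
probability tends to one.

\section{Semiparametric Maximum Likelihood Estimation}\label{secmle}

In this section $\widehat\eta(\theta)$ maximizes
$lik_n(\theta,\cdot)$ over $\mathcal H$, so that
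$\widehat S_n=\log pl_n$. The assumptions are those of
\cite[Section 3]{c10}. They consist of Conditions M1--M4, recalled in
Appendix~\ref{cond}, and a rate condition: for some $1/4<r\leq1/2$,
\begin{equation}\label{rate}
\|\widehat\eta(\widetilde\theta_n)-\eta_0\|
=O_P(\|\widetilde\theta_n-\theta_0\|\vee n^{-r})
\quad\mbox{whenever }\widetilde\theta_n\overset{P}{\to}\theta_0 .
\end{equation}
Define the remainder $D_n$ by
\begin{equation}\label{defD}
n^{-1}\log pl_n(\theta)
=-\tfrac12(\theta-\lin)'\eI(\theta-\lin)+D_n(\theta).
\end{equation}
Only its increments will matter.

\begin{lemma}\label{key}
Assume M1--M4 and (\ref{rate}). For any random sequences
$a_n,b_n\overset{P}{\to}\theta_0$,
\[
D_n(b_n)-D_n(a_n)=O_P(\rho_n^2)\,\|b_n-a_n\|,
\]
where $\rho_n=\|a_n-\theta_0\|\vee\|b_n-\theta_0\|\vee n^{-r}$.
\end{lemma}

No lower bound on $\|b_n-a_n\|$ is required. The choice
$(a_n,b_n)=(\lin,\mle)$ recovers the expansion of \cite{ck08} that is
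quoted as Theorem 1 in \cite{c10}.

\begin{theorem}\label{expand}
Assume M1--M4 and (\ref{rate}), and let $\mle$ be consistent. Then
$\mle-\lin=O_P(n^{-2r})$.
\end{theorem}

The algorithm uses the finite differences
\begin{align*}
[\widehat\ell_n(\theta,s)]_i
&=\frac{\widehat S_n(\theta+sv_i)-\widehat S_n(\theta)}{ns},\\
[\widehat I_n(\theta,t)]_{ij}
&=-\frac{\widehat S_n(\theta+tv_i+tv_j)-\widehat S_n(\theta+tv_i)
-\widehat S_n(\theta+tv_j)+\widehat S_n(\theta)}{nt^2},
\end{align*}
with nonzero step sizes, and sets
\begin{equation}\label{newton}
\iter k=\iter{k-1}
+\big[\widehat I_n(\iter{k-1},t_n^{(k-1)})\big]^{-1}
\widehat\ell_n(\iter{k-1},s_n^{(k-1)}).
\end{equation}
Lemma~\ref{key}, applied to adjacent points in these differences,
describes one iteration.

\begin{lemma}\label{step}
Assume the conditions of Theorem~\ref{expand}, and put
$e_n=\|\iter{k-1}-\mle\|$. Let the step sizes $s_n,t_n$ in
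(\ref{newton}) be $o_P(1)$, with $e_n\vee n^{-r}=O_P(|t_n|)$. Then
\begin{equation}\label{onestep}
\|\iter k-\mle\|=O_P\big(|s_n|+|t_n|e_n+n^{-2r}\big).
\end{equation}
\end{lemma}

The step sizes prescribed in \cite[Lemma 1]{c10} can be written as
\begin{equation}\label{steps}
s_n^{(k-1)}\asymp n^{-r_k},\qquad t_n^{(k-1)}\asymp n^{-r_{k-1}/2},
\end{equation}
where
\begin{equation}\label{rec}
r_0=\psi,\qquad
r_k=\min\big\{\tfrac32r_{k-1},\ r+\tfrac12r_{k-1},\ r+\tfrac14\big\}.
\end{equation}
Indeed, the minimum equals its first, second or third entry according as
$r_{k-1}<r$, $r\leq r_{k-1}<1/2$ or $r_{k-1}\geq1/2$, and these are the
three stages of that lemma. Put $K_1=int[\log(r/\psi)/\log(3/2)]$,
$\widetilde S_1=\psi(3/2)^{K_1}$ and
\[
S(\psi,r,k)=
\begin{cases}
\psi(3/2)^k, & k\leq K_1,\\[2pt]
\big\{2r-2^{K_1-k}(2r-\widetilde S_1)\big\}\wedge(r+\frac14), & k>K_1.
\end{cases}
\]
This is the exponent $S(\psi,r,k)$ of \cite{c10}. There the minimum is
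written out by cases, the value $r+1/4$ taking over one step after the
exponent first reaches $1/2$ or more. We can now state the first main
theorem of \cite{c10}.

\begin{theorem}\label{main}
Assume the conditions of Theorem~\ref{expand}. Let $\iter0$ be
$n^\psi$-consistent with $0<\psi\leq1/2$, and define $\iter k$ by
(\ref{newton}) and (\ref{steps}). Then
\[
\|\iter k-\mle\|=O_P(n^{-S(\psi,r,k)}),
\]
and the exponent $S(\psi,r,k)=r_k$ increases from $\psi$ to $r+1/4$. In
particular, $\|\iter k-\mle\|=o_P(n^{-1/2})$ for every
\[
k\geq k^\ast=K_1+\widetilde{int}
\Big[\log_2\frac{2r-\widetilde S_1}{2r-1/2}\Big].
\]
\end{theorem}

Nothing in (\ref{onestep}) penalizes a small $s_n$, so we may also take
smaller steps. Define
\begin{equation}\label{kcirc}
k^\circ=\widetilde{int}\big[\log_2\{1/(2\psi)\}\big],
\end{equation}
the least $k$ with $2^k\psi>1/2$.

\begin{corollary}\label{fast}
In Theorem~\ref{main}, put $q_k=(2^k\psi)\wedge2r$ and replace
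(\ref{steps}) by
\[
0<|s_n^{(k-1)}|=O(n^{-q_k}),\qquad t_n^{(k-1)}\asymp n^{-q_k/2}.
\]
Then $\|\iter k-\mle\|=O_P(n^{-q_k})$, which is $o_P(n^{-1/2})$ for
every $k\geq k^\circ$.
\end{corollary}

\begin{remark}
The discussion after Theorem 2 of \cite{c10} states that the order
$n^{-r-1/4}$ cannot be improved without strengthening M1--M4. Since
$2r>r+1/4$, Corollary~\ref{fast} shows that a change of step sizes is
enough. The count $k^\circ$ does not involve $r$. Here, as in
\cite{c10}, $\log pl_n$ is taken to be evaluated exactly. In
computation, the tolerance of the maximization over $\eta$ limits how
small a step is useful.
\end{remark}

{\it Example 1: Cox Model under Current Status Data}

For this model the conditions are checked in \cite{ck08}, with $r=1/3$.
Table 1 lists the successive exponents until they stop changing. Its
first row agrees with Table 1 of \cite{c10}.

\begin{center}
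Table 1. {\it Exponents for $k=1,2,\dots$ when $r=1/3$}\\[4pt]
\begin{tabular}{lccc}
\hline\hline
 & $\psi=1/2$ & $\psi=1/3$ & $\psi=1/4$\\
\hline
Theorem~\ref{main} & $\mathbf{7/12}$ & $1/2,\ \mathbf{7/12}$
 & $3/8,\ \mathbf{25/48},\ 7/12$\\
Corollary~\ref{fast} & $\mathbf{2/3}$ & $\mathbf{2/3}$
 & $1/2,\ \mathbf{2/3}$\\
\hline
\end{tabular}\\[3pt]
{\small The first exponent above $1/2$ is in bold.}
\end{center}

\section{Semiparametric Estimation under Regularization}\label{secreg}

Now let $\widehat S_n$ be three times differentiable on a ball
$\mathcal N$ around $\theta_0$, as is typical when $\widehat\eta(\theta)$
is a kernel estimate. Let
$S_n(\theta)=n\Pn\log lik(\theta,\eta_\ast(\theta))$, and denote
derivatives of $S_n$ and $\widehat S_n$ by superscripts. The assumption
of \cite[Section 4]{c10} is the following.
\begin{itemize}
\item[G.] For some $1/4<g\leq1/2$,
\begin{gather*}
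n^{-1}\{\widehat S_n^{(1)}(\theta_0)-S_n^{(1)}(\theta_0)\}=O_P(n^{-2g}),\\
\sup_{\mathcal N}n^{-1}\|\widehat S_n^{(2)}-S_n^{(2)}\|=O_P(n^{-g}),
\qquad
\sup_{\mathcal N}n^{-1}\|\widehat S_n^{(3)}\|=O_P(1).
\end{gather*}
\end{itemize}
The second derivative in (\ref{lfs}) is understood to have finite
variance. This is implicit in \cite{c10}, where the central limit theorem
is applied to it in the proof of Lemma A.3. We need it only for the order
of the remainder in (\ref{regexp}) below.

With $\widehat\ell_n=\widehat S_n^{(1)}/n$, the iteration is
\begin{equation}\label{newton2}
\iter k=\iter{k-1}+[\widehat I_n(\iter{k-1})]^{-1}
\widehat\ell_n(\iter{k-1}),
\end{equation}
where $\widehat I_n$ is given by one of the two constructions
\begin{align}
\widehat I_n(\theta)&=-\widehat S_n^{(2)}(\theta)/n,\label{conI}\\
[\widehat I_n(\theta)]_{ij}
&=-\frac{[\widehat\ell_n(\theta+n^{-1/2}t_2v_j)
-\widehat\ell_n(\theta+n^{-1/2}t_1v_j)]_i}{n^{-1/2}(t_2-t_1)},
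\label{conII}
\end{align}
with constants $t_1<t_2$. For $1/2-g<\psi\leq1/2$, let $L_1$ and
$\widetilde L_1$ be the values of $int$ and $\widetilde{int}$ at
$\log_2\{g/(g+\psi-1/2)\}$, and set
\[
R(\psi,g,k)=
\begin{cases}
\frac12-g+2^k(\psi+g-\frac12), & k\leq L_1,\\[2pt]
R(\psi,g,L_1)+(k-L_1)g, & k>L_1.
\end{cases}
\]
This exponent increases from $\psi$ to $\infty$ with $k$. The next result
contains the second main theorem of \cite{c10}.

\begin{theorem}\label{smooth}
Assume Condition G, and let $\mle$ be consistent. Then
\begin{equation}\label{regexp}
\sqrt n(\mle-\theta_0)=\sqrt n\,\eI^{-1}\Pn\el+O_P(n^{1/2-2g}).
\end{equation}
If $\iter0$ is $n^\psi$-consistent with $0<\psi\leq1/2$, the iterates
(\ref{newton2}) satisfy
\[
\|\iter k-\mle\|=
\begin{cases}
O_P(n^{-2^k\psi}) & \mbox{under (\ref{conI})},\\
O_P(n^{-R(\psi,1/2,k)}) & \mbox{under (\ref{conII})}.
\end{cases}
\]
In both cases this is $o_P(n^{-1/2})$ for $k\geq k^\circ$. If
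$\psi>1/2-g$, then $R(\psi,1/2,k)\geq R(\psi,g,k)$ and
$k^\circ\leq\widetilde L_1$.
\end{theorem}

The statement in \cite{c10} requires $\psi>1/2-g$. Under (\ref{conII}) it
has the exponent $R(\psi,g,k)$ and the count $\widetilde L_1$, so it
follows from the last sentence of the theorem. The gain comes from
comparing $\widehat I_n$ with the Hessian of $\widehat S_n$ itself. A
comparison with $\eI$ brings in an error $n^{-g}$ that plays no role in
the iteration.

\medskip
{\it Example 2: Conditionally Exponential Models}

Table 3 of \cite{c10} takes $g=151/600$. For $\psi=1/4$ and construction
(\ref{conII}) it gives $\widetilde L_1=8$ iterations. By
Theorem~\ref{smooth}, the same algorithm has exponents
$1/2,1,3/2,\dots$, and two iterations suffice.

\bigskip
\centerline{\Large\bf APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
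\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection{Conditions M1--M4 on the Least Favorable Submodel}\label{cond}

Through each $(\theta,\eta)$ passes a smooth submodel
$t\mapsto\eta_\ast(t;\theta,\eta)\in\mathcal H$ with
$\eta_\ast(\theta;\theta,\eta)=\eta$, and the one through
$(\theta_0,\eta_0)$ satisfies (\ref{lfs}). Put
\[
\ell(t,\theta,\eta)=\log lik(t,\eta_\ast(t;\theta,\eta)).
\]
Its $t$-derivatives are $\dot\ell$, $\ddot\ell$, $\ell^{(3)}$, and
$\ell_{t,\theta}=\partial\dot\ell/\partial\theta$. The following
conditions from \cite{c10} refer to a neighborhood of
$(\theta_0,\theta_0,\eta_0)$.
\begin{itemize}
\item[M1.] The partial derivatives of $\ell$ in $(t,\theta)$ of order at
most three have $P$-integrable envelopes. The maps
$\eta\mapsto\ddot\ell(\theta_0,\theta_0,\eta)$ and
$\eta\mapsto\ell_{t,\theta}(\theta_0,\theta_0,\eta)$ have bounded
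Fr\'echet derivatives.
\item[M2.] $P\dot\ell(\theta_0,\theta_0,\eta)=O(\|\eta-\eta_0\|^2)$.
\item[M3.] Whenever $\widetilde\theta_n\overset{P}{\to}\theta_0$,
\[
\Gn\{\dot\ell(\theta_0,\theta_0,\widehat\eta(\widetilde\theta_n))-\el\}
=O_P(n^{1/2-2r}\vee n^{1/2-r}\|\widetilde\theta_n-\theta_0\|).
\]
\item[M4.] The functions $\ddot\ell(t,\theta,\eta)$ and
$\ell_{t,\theta}(t,\theta,\eta)$ form $P$-Donsker classes, and the
functions $\ell^{(3)}(t,\theta,\eta)$ form a $P$-Glivenko--Cantelli class.
\end{itemize}
The second part of M1 is used only to know that the $P$-means of the two
maps differ from their values at $\eta_0$ by $O(\|\eta-\eta_0\|)$. The
Glivenko--Cantelli part of M4 is not used.

\subsection{A Useful Lemma}

The following information identity is standard, see
\cite[Section 2.3]{ck08}. We include a proof for completeness.

\begin{lemma}\label{cross}
Under M1, $P\ell_{t,\theta}(\theta_0,\theta_0,\eta_0)=0$.
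\end{lemma}

{\sc Proof:} For $u=(u_1,u_2)\in\mathbb R^{2d}$, consider the
log-likelihood ratio
$m(u)=\ell(\theta_0+u_1,\theta_0+u_2,\eta_0)-\ell(\theta_0,\theta_0,\eta_0)$,
with gradient $\dot m$ and Hessian $\ddot m$ at $0$. Since
$\ell(\theta,\theta,\eta_0)=\log lik(\theta,\eta_0)$, the two blocks of
$\dot m$ are $\el$ and $\dot\ell_0-\el$, and $P\dot m=0$. Using
$e^x-1-x\geq0$, Fatou's lemma, $Pe^{m}\leq1$ and M1, we get
\[
\tfrac12P(u'\dot m)^2
\leq\liminf_{\epsilon\to0}
\frac{P\{e^{m(\epsilon u)}-1-m(\epsilon u)\}}{\epsilon^2}
\leq\lim_{\epsilon\to0}\frac{-Pm(\epsilon u)}{\epsilon^2}
=-\tfrac12u'(P\ddot m)u .
\]
So $-P(\ddot m+\dot m\dot m')$ is positive semidefinite. Its upper left
block is zero by (\ref{lfs}), and hence so is its upper right block. By
(\ref{orth}), that block is
$-P\ell_{t,\theta}(\theta_0,\theta_0,\eta_0)$. $\Box$

\subsection{Proof of Lemma~\ref{key}}

Drop the index $n$ from $a_n,b_n,\rho_n$. For $c=a$ and $c=b$, define the
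smooth function
\[
f_c(t)=\Pn\ell(t,c,\widehat\eta(c))+\tfrac12(t-\lin)'\eI(t-\lin).
\]
The profile likelihood is a maximum over $\eta$, attained at
$\widehat\eta(c)$ when $t=c$. Therefore $f_c\leq D_n$ with equality at
$c$, and
\begin{equation}\label{bracket}
f_a(b)-f_a(a)\ \leq\ D_n(b)-D_n(a)\ \leq\ f_b(b)-f_b(a).
\end{equation}
By the mean value theorem, it is enough to prove that
\begin{equation}\label{grad}
\nabla f_c(t)=\Pn\dot\ell(t,c,\widehat\eta(c))-\Pn\el+\eI(t-\theta_0)
=O_P(\rho^2)
\end{equation}
uniformly in $\|t-\theta_0\|\leq\rho$.

Write $z=(\theta_0,\theta_0,\widehat\eta(c))$, and note that
$\|\widehat\eta(c)-\eta_0\|=O_P(\rho)$ by (\ref{rate}). Expand in the
first two arguments of $\dot\ell$, holding the third fixed:
\[
\Pn\dot\ell(t,c,\widehat\eta(c))
=\Pn\dot\ell(z)+\Pn\ddot\ell(z)(t-\theta_0)
+\Pn\ell_{t,\theta}(z)(c-\theta_0)+O_P(\rho^2).
\]
The remainder is uniform in $t$, being at most a constant times $\rho^2$
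times the sample mean of an envelope from M1. By M2 and M3,
\[
\Pn\dot\ell(z)-\Pn\el
=P\dot\ell(z)+n^{-1/2}\Gn\{\dot\ell(z)-\el\}=O_P(\rho^2).
\]
In the other two coefficients, replacing $\Pn$ by $P$ costs
$O_P(n^{-1/2})$ by M4, and then replacing $\widehat\eta(c)$ by $\eta_0$
costs $O_P(\rho)$ by M1. As $n^{-1/2}\leq\rho$, (\ref{lfs}) and
Lemma~\ref{cross} give
\[
\Pn\ddot\ell(z)=-\eI+O_P(\rho),\qquad \Pn\ell_{t,\theta}(z)=O_P(\rho).
\]
The last three displays yield (\ref{grad}). $\Box$

\subsection{Proof of Theorem~\ref{expand}}

Let $u=\mle-\lin=o_P(1)$. From $pl_n(\mle)\geq pl_n(\lin)$,
(\ref{defD}) and Lemma~\ref{key},
\[
\tfrac12u'\eI u\leq D_n(\mle)-D_n(\lin)=O_P(\|u\|^2+n^{-2r})\,\|u\|.
\]
Since $\eI$ is positive definite,
$\|u\|\leq o_P(1)\|u\|+O_P(n^{-2r})$, and so $u=O_P(n^{-2r})$. $\Box$

\subsection{Proof of Lemma~\ref{step}}

Let $u=\iter{k-1}-\lin$. By Theorem~\ref{expand},
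$\|u\|\leq e_n+O_P(n^{-2r})=O_P(|t_n|)$. Write $\widehat\ell$ and
$\widehat I$ for the finite differences in (\ref{newton}), and split each
according to (\ref{defD}).

The quadratic part contributes exactly $-[\eI u]_i-s_n[\eI]_{ii}/2$ to
$\widehat\ell_i$, and exactly $\eI$ to $\widehat I$. The contribution of
$D_n$ to $\widehat\ell_i$ is one increment over a distance $|s_n|$,
divided by $s_n$. By Lemma~\ref{key} it is
$O_P(\|u\|^2+s_n^2+n^{-2r})$. Its contribution to $\widehat I_{ij}$
consists of two increments over a distance $|t_n|$, divided by $t_n^2$.
For these $\rho_n=O_P(|t_n|)$, so each increment is $O_P(|t_n|^3)$. Thus
\[
\widehat\ell+\eI u=O_P(|s_n|+\|u\|^2+n^{-2r}),\qquad
\widehat I-\eI=O_P(|t_n|).
\]
In particular $\widehat I^{-1}=O_P(1)$, and
\[
\iter k-\lin
=\widehat I^{-1}\big\{(\widehat I-\eI)u+(\widehat\ell+\eI u)\big\}
=O_P(|s_n|+|t_n|\,\|u\|+n^{-2r}).
\]
By Theorem~\ref{expand}, we may replace $\lin$ by $\mle$ and $\|u\|$ by
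$e_n$. $\Box$

\subsection{Proof of Theorem~\ref{main}}

We show by induction that $\|\iter k-\mle\|=O_P(n^{-r_k})$. This holds
for $k=0$, because $\mle-\theta_0=O_P(n^{-1/2})$ by
Theorem~\ref{expand}. Suppose it holds for $k-1$. All the exponents lie
in $(0,r+1/4]$, and $r+1/4<2r$. Hence $t_n\asymp n^{-r_{k-1}/2}$
dominates both $n^{-r_{k-1}}$ and $n^{-r}$, and Lemma~\ref{step} gives
\[
\|\iter k-\mle\|=O_P(n^{-r_k}+n^{-3r_{k-1}/2}+n^{-2r})=O_P(n^{-r_k}).
\]

It remains to solve (\ref{rec}). The exponent is multiplied by $3/2$ as
long as it is below $r$, that is, $K_1$ times, and then equals
$\widetilde S_1$. After that its distance from $2r$ is halved at each
step, until it is stopped at $r+1/4$. So $r_k=S(\psi,r,k)$. Since
$r\leq1/2<r+1/4$, we have $r_k>1/2$ exactly when $k\geq K_1$ and
$2^{K_1-k}(2r-\widetilde S_1)<2r-1/2$. This is the condition
$k\geq k^\ast$. $\Box$

\subsection{Proof of Corollary~\ref{fast}}

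We have $q_0=\psi$ and $q_k/2=q_{k-1}\wedge r$. If the bound holds for
$k-1$, then Lemma~\ref{step} applies and gives the order
$n^{-q_k}+n^{-q_k/2-q_{k-1}}+n^{-2r}=O(n^{-q_k})$. Finally, $q_k>1/2$
for $k\geq k^\circ$ because $2r>1/2$. $\Box$

\subsection{Proof of Theorem~\ref{smooth}}

Put $H_n=-\widehat S_n^{(2)}/n$. By Condition G, $H_n$ is Lipschitz on
$\mathcal N$ with constant $O_P(1)$. By G, (\ref{lfs}) and the central
limit theorem, $H_n(\theta_0)=\eI+O_P(n^{-g})$. A Taylor expansion at
$\theta_0$ therefore gives
\[
0=\widehat\ell_n(\mle)=\Pn\el+O_P(n^{-2g})
-\big\{\eI+O_P(n^{-g}+\|\mle-\theta_0\|)\big\}(\mle-\theta_0).
\]
The matrix in braces tends to $\eI$ in probability, so
$\mle-\theta_0=O_P(n^{-1/2})$. Substituting this back and using
$g\leq1/2$ proves (\ref{regexp}).

Next suppose that $\theta=\iter{k-1}$ is consistent, and let
$u=\theta-\mle$. Under (\ref{conII}), the mean value theorem shows that
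each entry of $\widehat I_n(\theta)$ equals the same entry of $H_n$ at a
point within $O(n^{-1/2})$ of $\theta$. Hence
$\widehat I_n(\theta)=H_n(\theta)+O_P(h_n)$, where $h_n=0$ under
(\ref{conI}) and $h_n=n^{-1/2}$ under (\ref{conII}). In particular
$\widehat I_n(\theta)\overset{P}{\to}\eI$. Also,
$\widehat\ell_n(\mle)=0$ implies
$\widehat\ell_n(\theta)=-H_n(\theta)u+O_P(\|u\|^2)$. It follows that
\[
\iter k-\mle
=\widehat I_n(\theta)^{-1}
\{\widehat I_n(\theta)u+\widehat\ell_n(\theta)\}
=O_P(\|u\|^2+h_n\|u\|).
\]
So, starting from $\psi$, each iteration takes an exponent $x$ to $2x$
under (\ref{conI}) and to $x+(x\wedge\frac12)$ under (\ref{conII}). Both
maps double every $x\leq1/2$, so the exponent exceeds $1/2$ from step
$k^\circ$ on.

By its definition, $R(\psi,g,k)$ is the $k$-th iterate, from $\psi$, of
\[
x\mapsto x+(x\wedge\tfrac12)-(\tfrac12-g).
\]
At $g=1/2$ this is the map just found for (\ref{conII}). It is increasing
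in both $x$ and $g$, whence $R(\psi,1/2,k)\geq R(\psi,g,k)$. Finally,
$k^\circ$ and $\widetilde L_1$ are the first indices at which these two
sequences exceed $1/2$, so $k^\circ\leq\widetilde L_1$. $\Box$

\end{document}
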